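# EXACT SOLVABILITY CRITERIA FOR IMPLICIT RULES AND SYSTEMS OF EQUATIONS WITH REPEATED NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite systems of equations formed from mappings of a real Hilbert space by composition and linear combination, where one mapping may occur many times. We determine which systems, with any number of equations and unknowns, are solvable for all contractions of all Hilbert spaces. They are exactly those that, after some unknowns are merged, can be solved by finitely many applications of Browder's theorem. For reduced systems in fixed point form we give two further exact criteria: one for all nonexpansive mappings of all Hilbert spaces, and one for all contractions in all finite dimensions. The three criteria differ. They yield necessary and sufficient conditions for the existence of the stages of a reduced Runge–Kutta method for the corresponding classes of monotone operators.

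*2020 Mathematics Subject Classification.* 47H05, 47H09, 47H10, 65L06.

*Key words and phrases.* Nonexpansive mapping, implicit rule, monotone operator, Runge–Kutta equations, Hilbert space.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, and a *Euclidean* space is a finite-dimensional one. A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $q$-Lipschitz for some $q<1$. A set-valued operator $B$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ for $u\in Bx$, $v\in By$. It is *strongly monotone* if $B-\alpha I$ is monotone for some $\alpha>0$. For $a\in\mathbf R^k$ and $x\in H$ we write $a\otimes x=(a_1x,\dots,a_kx)$. Real matrices act on tuples of vectors in the usual way, and $\succ$, $\succeq$ refer to positive definiteness.

In 2008, Ceng, Wang and Yao [4] studied a general system of variational inequalities. In terms of the metric projection $P_C$ it reads

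$$u=P_C(v-\lambda_1A_1v),\qquad v=P_C(u-\lambda_2A_2u).\tag{1.1}$$

In 2019, Ceng [3] combined (1.1) with the viscosity implicit midpoint rule of Xu et al. [14]. Each step of his method requires a solution of

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^n\big(t_nx_n+(1-t_n)W_nGx_{n+1}\big),\tag{1.2}$$

where $T$ is asymptotically nonexpansive and $W_n$, $G$ are nonexpansive. The existence of $x_{n+1}$ follows from Banach's principle, while the consistency of the constraints is assumed.

The midpoint rule is an implicit Runge–Kutta method. A general such method for $y'\in-By$, with matrix $A=(a_{ij})$ and step $\tau>0$, requires a solution of

$$Y_i=y-\tau\sum_{j=1}^na_{ij}V_j,\qquad V_i\in BY_i\qquad(i=1,\dots,n).\tag{1.3}$$

Crouzeix, Hundsdorfer and Spijker [5] proved that (1.3) is solvable for continuous monotone $B$ in finite dimensions if $DA+A^{\mathsf T}D\succ0$ for a positive diagonal $D$. Further sufficient conditions appear in [8], and Kraaijevanger and Schneid [10] characterized *unique* solvability. We know of no characterization of existence alone.

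In each of (1.1)–(1.3), one mapping is evaluated at several unknown points. We ask when the form of such a system guarantees a solution. Given $a_j,b_j\in\mathbf R^k$ and *labels* $c(j)\in\{1,\dots,r\}$, consider

$$\sum_{j=1}^na_j\otimes x_j=\sum_{j=1}^nb_j\otimes T_{c(j)}x_j,\qquad x_1,\dots,x_n\in H.\tag{1.4}$$

Every finite system built by composition and linear combination takes this form once each argument of a mapping is made an unknown. An arbitrary prescribed vector is represented by the value at $0$ of a mapping with a new label. The main special case is the *fixed point form*

$$x=M\mathbf Tx,\qquad \mathbf Tx:=(T_{c(j)}x_j)_{j=1}^n,\quad M=(m_{ij})\in\mathbf R^{n\times n}.\tag{1.5}$$

A *merging* is a partition $\pi$ of $\{1,\dots,n\}$ such that $c$ has a constant value $c(P)$ on each class $P$. It is *equitable* if the span of the indicator vectors $\mathbf 1_P$ is invariant under $M$. We call (1.5), or $M$, *reduced* if the only equitable merging is the partition into singletons. This holds, for example, if the row sums of $M$ are distinct. For Runge–Kutta methods it is the irreducibility of Hundsdorfer and Spijker [7].

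Let $\mathcal Z$ be the set of symmetric matrices of the quadratic forms

$$\|x\|_Z^2=\sum_id_i\|x_i\|^2+\sum_{i<j,\ c(i)=c(j)}d_{ij}\|x_i-x_j\|^2,\qquad d_i>0,\ d_{ij}\ge0,$$

and let $\mathcal D\subset\mathcal Z$ consist of the diagonal ones. The operator norm $\|M\|_Z$ on $H^n$ is the same for all $H\neq\{0\}$. Put

$$\mu(M)=\inf_{Z\in\mathcal D}\|M\|_Z,\qquad\nu(M)=\inf_{Z\in\mathcal Z}\|M\|_Z .$$

In this paper we first characterize the systems (1.4) that are solvable for all contractions of all Hilbert spaces (Theorem 3.1). For a reduced system (1.5) we then prove the following (Theorems 3.2 and 3.3).

| (1.5) is solvable for | if and only if |
|---|---|
| all contractions of all Euclidean spaces | $\nu(M)\le1$ |
| all contractions of all Hilbert spaces | $\mu(M)\le1$ |
| all nonexpansive mappings of all Hilbert spaces | $\mu(M)\le1$ and $\nu(M)<1$ |

Corollary 3.4 applies these results to (1.3).

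Both kinds of scaling are known in control theory: see Shamma [13] for diagonal scalings and their duality theory, and D'Amato et al. [6] for diagonally dominant multipliers for repeated nonlinearities. Our main task is necessity. There we must construct one mapping per label that excludes every solution, wherever its components lie and whichever of them coincide. One step uses the classical device of pushing a zero to infinity along a path; compare [1].

## 2. Preliminaries

Besides the theorems of Brouwer and Markov–Kakutani, we use the following facts.

**Lemma 2.1.**

(i) ([2]) *A nonexpansive self-mapping of a nonempty bounded closed convex subset of $H$ has a fixed point.*

(ii) ([9]) *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

(iii) ([12]) *The rule $T(Y+V)=Y-V$ for $V\in BY$ is a bijection between maximal monotone operators $B$ and nonexpansive mappings $T:H\to H$.*

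(iv) (cf. [11, §4]) *If $p,p'$ lie in a connected open subset $U$ of a Euclidean space, then some diffeomorphism equal to the identity outside a compact subset of $U$ maps $p$ to $p'$.*

The next two lemmas are standard duality statements.

**Lemma 2.2.** *Let $Q_1,\dots,Q_p$ be symmetric matrices of the same size.*

(i) *Either $\sum d_jQ_j\succeq0$ for some nonzero $d\ge0$, or some $X\succeq0$ has $\operatorname{tr}XQ_j<0$ for all $j$.*

(ii) *Either $\sum d_jQ_j\succ0$ for some $d_1,\dots,d_p>0$, or some nonzero $X\succeq0$ has $\operatorname{tr}XQ_j\le0$ for all $j$.*

*Proof.* By the minimax theorem, $\max_d\lambda_{\min}(\sum d_jQ_j)=\min_X\max_j\operatorname{tr}XQ_j$, where $d$ ranges over probability vectors and $X\succeq0$ has trace one. Consider the sign of this value. If it is positive, $d$ can be perturbed to have positive entries. □

**Lemma 2.3.** *Let $\theta>0$. Then $\nu(M)\ge\theta$ if and only if there is a nonzero $v\in(\mathbf R^n)^n$ such that $u=Mv$ satisfies*

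$$\theta\|v_i\|\le\|u_i\|\ \text{ for all }i,\qquad\theta\|v_i-v_j\|\le\|u_i-u_j\|\ \text{ if }c(i)=c(j).\tag{2.1}$$

*The same holds for $\mu$ with only the first family of inequalities. Also $\mu(M^{\mathsf T})=\mu(M)$.*

*Proof.* From (2.1) we get $\|Mv\|_Z\ge\theta\|v\|_Z$ for all $Z\in\mathcal Z$. Conversely, apply Lemma 2.2(ii) to the forms $\theta^2\ell(\xi)^2-\ell(M\xi)^2$, where $\ell(\xi)$ runs over the $\xi_i$ and the relevant $\xi_i-\xi_j$. The first alternative gives $\nu(M)<\theta$. In the second, take vectors $v_i$ with Gram matrix $X$. The argument for $\mu$ is the same. Finally, $\|M^{\mathsf T}\|_{D^{-1}}=\|M\|_D$. □

If all $T_\kappa$ are $q$-Lipschitz, then comparison term by term gives

$$\|\mathbf Tx-\mathbf T0\|_Z\le q\|x\|_Z\qquad(Z\in\mathcal Z).\tag{2.2}$$

For $Z\in\mathcal D$, the mapping $\mathbf T$ is even $q$-Lipschitz in $\|\cdot\|_Z$.

**Lemma 2.4.** *For each $\varepsilon>0$ there is a $(1+\varepsilon)$-Lipschitz mapping $\psi:\ell_2\to\ell_2$ with bounded range such that $z-\psi(z)$ is finitely supported for every $z$.*

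*Proof.* Fix $L>0$. Let $\chi(t)$ equal $1$ on $[0,1]$, $1-L^{-1}\log t$ on $[1,e^L]$, and $0$ beyond. Put

$$t_m=\Big(\sum_{l\ge m}z_l^2\Big)^{1/2},\qquad\psi(z)_m=\chi(t_m)z_m .$$

Since $t_m\downarrow0$, the vector $z-\psi(z)$ is finitely supported and $\|\psi(z)\|\le e^L$.

The indices with $1\le t_m\le e^L$ form a finite interval $E$. We have $z_m^2/t_m^2\le2\log(t_m/t_{m+1})$ for all but the last of them, so $\sum_{m\in E}z_m^2/t_m^2\le2L+1$. Along a line with unit direction $h$, the derivative of $\psi(z)_m$ is almost everywhere at most $|h_m|+\mathbf 1_E(m)|z_m|/(Lt_m)$ in modulus. Integration shows that $\psi$ is Lipschitz with constant $1+\sqrt{2L+1}/L$. Take $L$ large. □

For a merging $\pi$ put $a_P=\sum_{j\in P}a_j$ and $b_P=\sum_{j\in P}b_j$. The *merged system*, with a separate mapping for each class, is

$$\sum_{P\in\pi}a_P\otimes x_P=\sum_{P\in\pi}b_P\otimes S_Px_P.\tag{2.3}$$

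An *obstruction* for $\pi$ is a $k\times k$ matrix $\Lambda$ such that, for some $q\in(0,1)$,

$$\|\Lambda a_P\|\le q\|\Lambda b_P\|\ \text{ for all }P,\qquad\Lambda b_P\ne0\ \text{ for some }P.$$

We call $\pi$ *refutable* if for every $\eta>0$ there are $q\in(0,1)$ and $q$-Lipschitz mappings $R_1,\dots,R_r$ and $S_P$ $(P\in\pi)$ of $\ell_2$ such that

$$R_\kappa0=0,\qquad\sup_x\|S_Px-R_{c(P)}x\|^2\le\eta(1-q),\tag{2.4}$$

and (2.3) has no solution with $\max_P\|x_P\|\le1$.

**Lemma 2.5.** *A merging with an obstruction is refutable, with $R_\kappa=0$ and with $q$ independent of $\eta$.*

*Proof.* Put $u_P=\Lambda a_P$ and $v_P=\Lambda b_P$. We work in $(\ell_2)^k\cong\ell_2$, and write $u\cdot x=\sum_iu_ix^i$ for $x=(x^1,\dots,x^k)$. Fix $w\in\ell_2$ with infinite support, and define

$$S_Px=\|v_P\|^{-2}\,v_P\otimes\big(\psi(u_P\cdot x)+w\big)\qquad\text{if }v_P\ne0.$$

If $v_P=0$, then $u_P=0$, and we put $S_P=0$. For small $\varepsilon$ in Lemma 2.4 these are contractions with bounded range.

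Apply the linear map $a\otimes x\mapsto(\Lambda a)\cdot x$ to (2.3). With $z_P=u_P\cdot x_P$ we get

$$\sum_{P:\,v_P\ne0}\big(z_P-\psi(z_P)-w\big)=0.$$

This would make $w$ finitely supported, so (2.3) has no solution. The mappings $\lambda S_P(\cdot/\lambda)$ have the same property, and they satisfy (2.4) for small $\lambda>0$. □

**Lemma 2.6.** *If every merging is refutable, then (1.4) has no solution for some nonexpansive mappings of $\ell_2$. If every merging has an obstruction, these can be taken to be contractions with bounded range.*

*Proof.* Let $H=\bigoplus_{m\ge1}H_m$ with $H_m=\ell_2$. Write $x=(x^m)$, and let $\Pi_s$ be the projection onto the first $s$ summands. A *test* consists of a merging $\pi$, an integer $s\ge1$, a rational $\rho\in(0,1)$, and points $p_P$ $(P\in\pi)$ from a fixed countable dense subset of $\Pi_sH$. We require $\|p_P-p_Q\|>4\rho$ for distinct classes with the same label. There are countably many tests. Assign to each $m\ge2$ a test with $s<m$, using every test infinitely often.

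Put $(T_\kappa x)^1=0$ and $q_1=1/2$. For $m=2,3,\dots$ in turn, take the test assigned to $m$. Choose $q_m$, $R_\kappa$, $S_P$ from the refutability of its merging, with

$$\eta=\eta_m:=n^{-2}\rho^22^{-m}\min_{l<m}(1-q_l).$$

Let $\varphi_P(x)=\min\{1,\max\{0,2-\|\Pi_sx-p_P\|/\rho\}\}$, and define

$$(T_\kappa x)^m=R_\kappa x^m+\sum_{c(P)=\kappa}\varphi_P(x)\,(S_Px^m-R_\kappa x^m).$$

The $\varphi_P$ in this sum have disjoint supports, so the right side is a convex combination of values of $q_m$-Lipschitz mappings. Hence

$$\|(T_\kappa x-T_\kappa y)^m\|\le q_m\|x^m-y^m\|+\frac n\rho\sqrt{\eta_m(1-q_m)}\,\|\Pi_{m-1}(x-y)\|.$$

By convexity, the square of the right side is at most

$$q_m\|x^m-y^m\|^2+2^{-m}\sum_{l<m}(1-q_l)\|x^l-y^l\|^2.$$

Summation over $m$ gives

$$\|T_\kappa x-T_\kappa y\|^2\le\sum_l\frac{1+q_l}2\|x^l-y^l\|^2 .$$

Also $\|(T_\kappa0)^m\|^2\le2^{-m}$. Thus $T_\kappa$ maps $H$ into $H$ and is nonexpansive. If all the choices come from Lemma 2.5, then $\sup_lq_l<1$ and $\|(T_\kappa x)^m\|^2\le2^{-m}$ for every $x$. In that case $T_\kappa$ is a contraction with bounded range.

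Suppose that $x_1,\dots,x_n$ solve (1.4). Let $\pi$ be their *coincidence merging*, in which $i$ and $j$ share a class exactly when $c(i)=c(j)$ and $x_i=x_j$. Taking $s$ large and then $\rho$ small, we find a test for $\pi$ with $\|\Pi_sx_P-p_P\|\le\rho$ for all $P$. Whenever $m$ carries this test, $(x_P^m)_P$ solves (2.3) for the mappings chosen at stage $m$. Hence $\max_P\|x_P^m\|>1$ for infinitely many $m$, which is impossible in $H$. □

The last two lemmas serve the finite-dimensional case. The separation of the unknowns in the first is an idea of Hundsdorfer and Spijker [7].

**Lemma 2.7.** *Let (1.5) be reduced. Let $R_1,\dots,R_r,S_1,\dots,S_n$ be contractions of a Euclidean space such that each $S_j-R_{c(j)}$ has bounded range. If the system $x_i=\sum_jm_{ij}S_jx_j$ has no solution, then (1.5) has no solution for some contractions of a Euclidean space.*

*Proof.* Consider families $(T^0_\kappa)$ on Euclidean spaces with Lipschitz constants less than $(1+\|M\|)^{-1}$. For each, (1.5) has a unique solution $(p_i)$. Choose a family whose coincidence merging $\pi$ has the most classes.

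Given $Q\in\pi$, let $\varphi$ be a Lipschitz function equal to $1$ at $p_Q$ and to $0$ at the other $p_P$ with label $c(Q)$. Add one coordinate to the space. Let the new component of $T^0_\kappa$ be $\beta\varphi(p)$ if $\kappa=c(Q)$, and $0$ otherwise. For small $\beta>0$ the new family is allowed, and its solution is $(p_i,\beta\sum_{j\in Q}m_{ij})_i$. By maximality, these sums are constant on the classes of $\pi$. So $\pi$ is equitable and therefore consists of singletons.

After a dilation, points $p_j$ with equal labels are more than $2\rho$ apart, with $\rho$ as large as we wish. Put $\varphi_j(p)=\max\{0,1-\|p-p_j\|/\rho\}$ and

$$T_\kappa(p,x)=\Big(T^0_\kappa p,\ R_\kappa x+\sum_{c(j)=\kappa}\varphi_j(p)(S_jx-R_\kappa x)\Big).$$

Its Lipschitz constant exceeds the largest one among the $T^0_\kappa,R_\kappa,S_j$ by at most $O(1/\rho)$. So it is a contraction for large $\rho$. In a solution of (1.5), the first components would be the $p_i$, and the second components would solve the given system. □

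Recall that a matrix is *irreducible* if the directed graph of its nonzero entries is strongly connected.

**Lemma 2.8.** *Let $N=(n_{ij})_{i,j\in J}$ be irreducible, let $q\in(0,1)$, and suppose $q\mu(N)>1$. Given a Euclidean space $V$ and $\delta>0$, there are a Euclidean space $Y=Y_1\oplus\dots\oplus Y_s$ and linear maps $E_j:V\to Y$, $L_j:Y\to Y$, $D_j:Y\to V^J$ such that:*

(i) *each $L_j$ is strictly lower block triangular, $\|L_j\|\le q+\delta$, and $\|E_j\|,\|D_j\|\le\delta$;*

(ii) *for every $\phi\in V^J$, the unique solution of $z_i=\sum_jn_{ij}(E_j\phi_j+L_jz_j)$ satisfies $D_iz_i=\phi$ for all $i$.*

*Proof.* Call the summands $Y_l$ registers. Say that index $j$ *holds* the $Y_l$-component of $z_j$ and *writes* that of $E_j\phi_j+L_jz_j$. What it writes will depend only on $\phi_j$ and on what it holds in earlier registers.

Vectors $w_j$, each available to its own index, can be *broadcast* through $|J|$ new registers. Let $(e_j)$ be the standard basis of $\mathbf R^J$, and let $\beta>0$. In the first register, $j$ writes $\beta e_j\otimes w_j$. In each later one, it writes $\beta e_j$ tensored with what it holds in the preceding one. In the $l$-th register, index $i$ then holds

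$$\beta^l\sum_{j_1,\dots,j_l}n_{ij_l}\cdots n_{j_2j_1}\,e_{j_l}\otimes\dots\otimes e_{j_1}\otimes w_{j_1}.$$

Since $N$ is irreducible and nonzero, each index can recover all the $w_j$ linearly from these registers.

By Lemma 2.3 there are $\theta>1/q$ and $u=Nv\ne0$ with $\theta\|v_j\|\le\|u_j\|$ for all $j$. First broadcast the $\phi_j$ with $\beta=\delta/3$. In the next register let $j$ write $\gamma v_j\otimes\phi$, with $\gamma>0$ so small that this operation has norm at most $\delta/3$. Index $j$ then holds $\gamma u_j\otimes\phi$ there.

In each of $p$ further registers, let $j$ write the image of what it holds in the preceding one under

$$\theta q\,\|u_j\|^{-2}(v_ju_j^{\mathsf T})\otimes I,$$

read as $0$ if $u_j=0$. These shifts between orthogonal registers together have norm at most $q$. In the last register, $j$ holds $\gamma(\theta q)^pu_j\otimes\phi$. Broadcast these vectors with $\beta=\delta/3$. Every index can now recover $\phi$ by a linear map $D_i$ of norm $O((\theta q)^{-p})$. Take $p$ large. □

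## 3. Main results

In this section the coefficients and labels are fixed, while the space and the mappings vary. All mappings $T_\kappa$ are defined on the whole space.

A *certificate* for a merging $\pi$ consists of weights $d_P>0$ and a division of its classes into groups $\pi_1,\dots,\pi_s$ such that

$$\sum_{P\in\pi_l}d_P\langle b_P,\xi\rangle^2\le\sum_{P\in\pi_l}d_P\langle a_P,\xi\rangle^2\qquad(\xi\perp W_{l-1},\ 1\le l\le s).\tag{3.1}$$

Here $W_0=\{0\}$ and $W_l=\operatorname{span}\{a_P:P\in\pi_1\cup\dots\cup\pi_l\}$. Taking $\xi\perp W_l$ shows that $b_P\in W_l$ for $P\in\pi_l$.

**Theorem 3.1.** *For any system (1.4), the following are equivalent.*

(a) *It is solvable in every Hilbert space for all nonexpansive $T_\kappa$ that satisfy $\|T_\kappa x\|\le q\|x\|+C$ for some $q<1$ and $C\ge0$.*

(b) *It is solvable in $\ell_2$ for all contractions with bounded range.*

(c) *Some merging has no obstruction.*

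(d) *Some merging has a certificate.*

*In particular, (d) characterizes solvability in all Hilbert spaces for all contractions, and also for all nonexpansive mappings with bounded range.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 2.6.

Step 1. We show that (c) implies (d). Let $\pi$ have no obstruction. Suppose that $\pi_1,\dots,\pi_{l-1}$ have been chosen and that some classes remain. If $W_{l-1}=\mathbf R^k$, put them all in $\pi_l$. Otherwise apply Lemma 2.2(i), on $W_{l-1}^\perp$, to the forms $\langle a_P,\xi\rangle^2-\langle b_P,\xi\rangle^2$ of the remaining classes.

In the second alternative, extend $X^{1/2}$ by zero on $W_{l-1}$. The resulting $\Lambda$ annihilates $a_P$ and $b_P$ for the classes already used, and has $\|\Lambda a_P\|<\|\Lambda b_P\|$ for the others. It would be an obstruction. So the first alternative holds, and we let $\pi_l$ be the support of $d$. This process exhausts $\pi$.

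Step 2. We show that (d) implies (a). It suffices to solve (2.3) with $S_P=T_{c(P)}$. This system is equivalent to its projections onto the spaces $U_l=W_l\cap W_{l-1}^\perp$. The $l$-th projection involves only classes in $\pi_l,\dots,\pi_s$, so we solve in the order $l=s,\dots,1$. At stage $l$ the equation for $x=(x_P)_{P\in\pi_l}$ is

$$\mathcal Ax=\mathcal B\,(S_Px_P)_P+h,$$

where $h\in U_l\otimes H$ is known, and the columns of $\mathcal A,\mathcal B:\mathbf R^{\pi_l}\to U_l$ are the projections of $a_P,b_P$.

Give $\mathbf R^{\pi_l}$ the squared norm $\sum d_P^{-1}x_P^2$. Then (3.1) gives $\|\mathcal B^*\xi\|\le\|\mathcal A^*\xi\|$ on $U_l$. Hence $\mathcal B=\mathcal AN$ with $\|N\|\le1$: define $N^*\mathcal A^*\xi=\mathcal B^*\xi$, and let $N^*$ vanish on $\ker\mathcal A$. Since $\mathcal A$ is onto, $h=\mathcal Ah'$ for some $h'$. The mapping $x\mapsto N(S_Px_P)_P+h'$ is nonexpansive in the weighted norm, and by the growth condition it maps a large ball into itself. Lemma 2.1(i) gives a fixed point, which solves the equation. □

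We turn to the form (1.5). For an equitable merging $\pi$, let $M_\pi$ be the matrix of $M$ on $\operatorname{span}\{\mathbf 1_P\}$ in the basis $(\mathbf 1_P)$. Then (2.3) becomes $x=M_\pi(S_Px_P)_P$. Intersections of invariant subspaces are invariant, so there is a coarsest equitable merging. Denote its matrix by $\overline M$. If the system is reduced, then $\overline M=M$.

**Theorem 3.2.** *The system (1.5) is solvable*

(i) *for all contractions of all Hilbert spaces if and only if $\mu(\overline M)\le1$;*

(ii) *for all nonexpansive mappings of all Hilbert spaces if and only if $\mu(\overline M)\le1$ and $\nu(\overline M)<1$.*

*When either criterion fails, there is a corresponding counterexample in $\ell_2$.*

*Proof.* Step 1. We show that $\pi$ has no obstruction exactly when it is equitable and $\mu(M_\pi)\le1$. Here $a_P=\mathbf 1_P$ and $b_P=M\mathbf 1_P$. If $\pi$ is not equitable, the projection onto the orthogonal complement of the $\mathbf 1_P$ is an obstruction. If it is equitable, the vectors $\lambda_P=\Lambda\mathbf 1_P$ can be chosen freely, and $\Lambda b_P=(M_\pi^{\mathsf T}\lambda)_P$. By Lemma 2.3, an obstruction then exists exactly when $\mu(M_\pi)>1$.

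A diagonal norm restricts to a diagonal norm on the vectors that are constant on coarser classes. Thus $\mu(\overline M)\le\mu(M_\pi)$ for every equitable $\pi$, and (i) follows from Theorem 3.1.

Step 2. We prove sufficiency in (ii). A solution for $\overline M$ gives one for $M$, so we may replace $M$ by $\overline M$. Choose $Z\in\mathcal Z$ with $\theta=\|M\|_Z<1$. Let $C$ be a closed ball about $0$. By Step 1 and Theorem 3.1, there is a solution $x$ for the mappings $T_\kappa P_C$. From (2.2),

$$\|x\|_Z\le\frac{\theta}{1-\theta}\|\mathbf T0\|_Z .$$

This bound does not depend on $C$. For large $C$ all $x_j$ therefore lie in $C$, and $x$ solves (1.5).

Step 3. We prove necessity in (ii). The condition on $\mu$ follows from (i). Suppose $\nu(\overline M)\ge1$. Lemma 2.3 gives $u=\overline Mv\ne0$ satisfying (2.1) with $\theta=1$. Regard these vectors as elements of $\ell_2$, scaled so that $\max\|u_P\|>1$. By Lemma 2.1(ii) there are nonexpansive $K_\kappa$ with $K_\kappa0=0$ and $K_{c(P)}u_P=v_P$.

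By Lemmas 2.5 and 2.6, it suffices to refute each merging $\pi$ that has no obstruction. Such a $\pi$ is equitable and has $\mu(M_\pi)\le1$. Give each of its classes the values of $u$ and $v$ on the coarsest class containing it. Then $u=M_\pi v$. For $\delta\in(0,1)$ put

$$q=1-\delta,\qquad R_\kappa=qK_\kappa,\qquad S_P=R_{c(P)}+\delta v_P.$$

Since $S_Pu_P=v_P$, the tuple $u$ solves (2.3). It is the only solution, because $q\|M_\pi\|_D<1$ for some positive diagonal $D$. Finally, $\|S_Px-R_{c(P)}x\|^2=\delta^2\|v_P\|^2\le\eta\delta$ for small $\delta$. Thus $\pi$ is refutable. □

In finite dimensions the condition on $\mu$ disappears.

**Theorem 3.3.** *A reduced system (1.5) is solvable for all contractions of all Euclidean spaces if and only if $\nu(M)\le1$. If $\nu(M)<1$, it is solvable for all nonexpansive mappings of all Euclidean spaces.*

*Proof.* Suppose the $T_\kappa$ are $q$-Lipschitz and $q\nu(M)<1$. By (2.2), $M\mathbf T$ maps a large ball of a suitable norm $\|\cdot\|_Z$ into itself. Brouwer's theorem gives both sufficiency statements.

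Now let $\nu(M)>1$. Order the indices so that $M$ is block lower triangular with irreducible diagonal blocks, allowing $1\times1$ zero blocks. Take $v$ from Lemma 2.3 with $\theta>1$. Its restriction to the first block on which it is nonzero shows that some diagonal block has $\nu>1$. Let $N$, with index set $J$, be the first such block. Fix $\theta>1$ and $u=Nv\ne0$ satisfying (2.1), and fix $q\in(1/\theta,1)$.

Step 1. We construct contractions for which this block has an unbounded spiral of solutions. For $\eta\in(0,1)$ and an integer $m$, to be chosen, put

$$\zeta(t)=e^t(\cos\eta t,\sin\eta t)^{\otimes2m},\qquad F=\mathbf R^{J}\otimes(\mathbf R^2)^{\otimes2m}.$$

We claim that, for each label $\kappa$, the assignment

$$0\mapsto0,\qquad u_j\otimes\zeta(t)\mapsto v_j\otimes\zeta(t)\qquad(j\in J,\ c(j)=\kappa,\ t\in\mathbf R)\tag{3.2}$$

is well defined and $q$-Lipschitz. By similarity, it is enough to compare $u_i\otimes\zeta(0)$ with $u_j\otimes\zeta(t)$. If $u_i=0$, $u_j=0$ or $u_i=u_j$, the required inequality follows at once from (2.1). Otherwise the numbers

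$$\alpha_i=q^2\|u_i\|^2-\|v_i\|^2,\quad\alpha_j=q^2\|u_j\|^2-\|v_j\|^2,\quad\alpha_{ij}=q^2\|u_i-u_j\|^2-\|v_i-v_j\|^2$$

are positive, and the inequality is equivalent to

$$e^{-t}\alpha_i+e^t\alpha_j-\rho\,(\alpha_i+\alpha_j-\alpha_{ij})\ge0,\qquad\rho=\cos^{2m}(\eta t).\tag{3.3}$$

Regard $\rho\in[0,1]$ for a moment as independent of $t$. The left side is positive at $t=0$, is at least $2\sqrt{\alpha_i\alpha_j}$ at $\rho=0$, and tends to infinity with $|t|$, uniformly in $\rho$. So for small $\eta$, (3.3) holds for all these pairs whenever $|t|\le\eta$, $|t|\ge1/\eta$ or $\rho\le\eta$. Choose $m$ with $\cos^{2m}(\eta^2)\le\eta$. Then $\cos^{2m}(\eta t)\le\eta$ for $\eta\le|t|\le1/\eta$, and the claim follows.

Let $\Gamma_t=e^t\,I\otimes O_{\eta t}^{\otimes2m}$ act on $F$, where $O_s$ is the plane rotation through angle $s$. The $q$-Lipschitz extensions of (3.2) to $F$ form a nonempty convex set that is compact under pointwise convergence. The commuting continuous affine maps $K\mapsto\Gamma_{-t}K\Gamma_t$ preserve it. By the Markov–Kakutani theorem, some extension $K_\kappa$ commutes with every $\Gamma_t$.

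Define $Gx=N(K_{c(j)}x_j)_{j\in J}$ on $X=N(F^J)$, where $\Gamma_t$ acts componentwise. Consider the numbers $\lambda\ge1$ for which $Gx=\lambda x$ has a nonzero solution. They include $1$. They form a compact set, because $\Gamma_t$ lets us normalize $\|x\|=1$. Divide all $K_\kappa$ by the largest of them. Then $f=I-G$ satisfies, for some nonzero $w\in X$,

$$f(0)=0,\qquad f(\Gamma_tw)=0\ \ (t\in\mathbf R),\qquad f(x)\ne-sx\ \ (x\ne0,\ s>0).\tag{3.4}$$

Step 2. We remove all solutions by a bounded perturbation, at first ignoring the structure of (1.5). The open set $U=\{x\in X:\|f(x)\|<1\}$ contains $0$ and the spiral $\{\Gamma_tw\}$. Put $p_0=0$ and $p_l=\Gamma_lw$ for $l\ge1$. Let $U_l\subset U$ be a connected open neighbourhood of the arc from $p_{l-1}$ to $p_l$, lying within distance $1$ of that arc. Lemma 2.1(iv) gives diffeomorphisms $h_l$ supported in $U_l$ with $h_l(p_l)=p_{l-1}$.

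Every ball meets only finitely many $U_l$. So the compositions $h_1\circ\dots\circ h_l$ stabilize on every ball and define a smooth map $h:X\to X$. The only zero of the $l$-th composition is $p_l$, and $\|p_l\|\to\infty$. Hence $h$ has no zero. Also $h(x)=x$ outside $U$.

Let $\arctan$ act on each coordinate. Any compactly supported Lipschitz function of $x$ is a Lipschitz function of $\arctan x$. Take a locally finite smooth partition of unity $(\omega_l)$ on $X$ with compact supports. For sufficiently small $\varepsilon_l>0$, the positive function $\varepsilon=\sum\varepsilon_l\omega_l$ makes $\varepsilon h$ a bounded Lipschitz function of $\arctan x$. Put $\chi(y)=\min\{1,\max\{0,2-\|y\|\}\}$ and

$$g(x,y)=\chi(y)y-\varepsilon(x)h(x)\qquad(x,y\in X).$$

Then

$$f(x)\ne g(x,f(x))\qquad\text{for all }x\in X.\tag{3.5}$$

Indeed, equality means $(1-\chi(f(x)))f(x)=-\varepsilon(x)h(x)$. The right side is nonzero, so $\|f(x)\|>1$. Hence $h(x)=x\ne0$, and $f(x)$ is a negative multiple of $x$, contrary to (3.4).

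Compose $g$ with a linear right inverse of $N:F^J\to X$, extend by Lemma 2.1(ii), and project onto a large ball. This gives a bounded Lipschitz map $\tilde g=(\tilde g_j):(F\times F)^J\to F^J$ with

$$N\tilde g\big((\arctan(x_i,y_i))_{i\in J}\big)=g(x,y)\qquad(x,y\in X).$$

Step 3. We realize this perturbation by contractions, each acting on one unknown. Put $\sigma=(1-q)/2$ and

$$\Phi(x,x')=\arctan(x,\ x-x'/\sigma)\qquad(x,x'\in F).$$

Since $q\mu(N)\ge q\theta>1$, Lemma 2.8 applies with $V=F\times F$ and any $\delta>0$. Choose orthonormal coordinates in each $Y_l$, and let $[\,\cdot\,]$ truncate every coordinate to $[-C,C]$. As $\Phi$ is bounded, we can take $C$ so large that the truncation leaves $E_j\phi_j+L_jz_j$ unchanged in Lemma 2.8(ii) whenever all $\phi_j$ are values of $\Phi$. On $F\times F\times Y$ define

$$R_\kappa(x,x',z)=(K_\kappa x,\ \sigma K_\kappa x,\ 0).$$

Put $S_j=R_{c(j)}$ for $j\notin J$, and for $j\in J$ put

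$$S_j(x,x',z)=\big(K_{c(j)}x+\tilde g_j(D_jz),\ \ \sigma K_{c(j)}x,\ \ [E_j\Phi(x,x')+L_jz]\big).$$

All these mappings have Lipschitz constant at most

$$q+\sigma+\delta\,(1+\operatorname{Lip}\tilde g+\operatorname{Lip}\Phi).$$

This is less than $1$ for small $\delta$, since $\tilde g$ and $\Phi$ do not depend on $\delta$. Each $S_j-R_{c(j)}$ has bounded range.

Suppose that $(x_i,x_i',z_i)=\sum_jm_{ij}S_j(x_j,x_j',z_j)$ for all $i$. The diagonal blocks before $N$ have $\nu\le1$, and $K_\kappa0=0$. By (2.2) and induction, $x_j=0$ on those blocks, so they contribute nothing to the equations indexed by $J$.

On $J$ we therefore have $x\in X$ and $x'=\sigma Gx$. Thus

$$\phi_i:=\Phi(x_i,x_i')=\arctan(x_i,f(x)_i).$$

The truncated equations for $z$ are triangular, so their only solution is the one in Lemma 2.8(ii). Hence $D_jz_j=\phi$ for all $j\in J$. The first components now give $x=Gx+g(x,f(x))$, which contradicts (3.5). Lemma 2.7 completes the proof. □

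To apply these theorems to (1.3), take a single label. Then $\mathcal Z$ consists of the symmetric matrices with nonpositive off-diagonal entries and positive row sums. For $\mathcal K=\mathcal D$ or $\mathcal Z$, call $A$ *weakly $\mathcal K$-stable* if for every $\varepsilon>0$ some $Z\in\mathcal K$ satisfies

$$ZA+A^{\mathsf T}Z+\varepsilon(Z+A^{\mathsf T}ZA)\succ0.$$

Call $A$ *$\mathcal K$-stable* if some $Z\in\mathcal K$ satisfies this with $\varepsilon=0$.

**Corollary 3.4.** *Let $A$ be reduced. The equations (1.3) are solvable for all $y$, all $\tau>0$ and*

(i) *all strongly monotone Lipschitz $B$ on all Euclidean spaces if and only if $A$ is weakly $\mathcal Z$-stable;*

(ii) *all strongly monotone Lipschitz $B$ on all Hilbert spaces if and only if $A$ is weakly $\mathcal D$-stable;*

(iii) *all maximal monotone $B$ in all Hilbert spaces if and only if $A$ is both weakly $\mathcal D$-stable and $\mathcal Z$-stable.*

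*For solvability for all maximal monotone $B$, or all continuous monotone $B$, on all Euclidean spaces, $\mathcal Z$-stability is sufficient and weak $\mathcal Z$-stability is necessary.*

*Proof.* The operator classes are invariant under translation and positive scaling, and the matrix conditions under positive scaling. So we may take $y=0$, $\tau=1$ and $I+A$ invertible. By Lemma 2.1(iii), the substitution $x_i=Y_i+V_i$ turns (1.3) into (1.5) with $M=I-2(I+A)^{-1}$. The matrices $M$ and $A$ have the same invariant subspaces, so $M$ is reduced.

The mapping $T$ is $q$-Lipschitz exactly when all differences of points of the graph of $B$ satisfy

$$2(1+q^2)\langle\Delta Y,\Delta V\rangle\ge(1-q^2)(\|\Delta Y\|^2+\|\Delta V\|^2).$$

Moreover, $I+T$ is onto when $q<1$. Thus contractions correspond exactly to everywhere defined, strongly monotone Lipschitz operators. Finally,

$$(I+A)^{\mathsf T}(\theta^2Z-M^{\mathsf T}ZM)(I+A)=(\theta^2+1)(ZA+A^{\mathsf T}Z)+(\theta^2-1)(Z+A^{\mathsf T}ZA).$$

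Hence $\mu(M)\le1$, $\nu(M)\le1$ and $\nu(M)<1$ are equivalent to weak $\mathcal D$-stability, weak $\mathcal Z$-stability and $\mathcal Z$-stability, respectively. Apply Theorems 3.2 and 3.3. □

**Example 3.5.** The equation $x=Tx-T^2x$ has the reduced matrix $M=\begin{pmatrix}1&-1\\1&0\end{pmatrix}$. This matrix preserves $\xi_1^2+\xi_2^2+(\xi_1-\xi_2)^2$, so $\nu(M)\le1$. It maps $(2,-1)$ to $(3,2)$, so $\mu(M)\ge3/2$. The equation is therefore solvable for every contraction of every Euclidean space, but not for every contraction of $\ell_2$.

**Example 3.6.** For $0\le s\le1/4$ let

$$A_s=\begin{pmatrix}-s&1\\-1&1\end{pmatrix},\qquad Z=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.\qquad\text{Then}\quad ZA_s+A_s^{\mathsf T}Z=\begin{pmatrix}2-4s&s-1\\s-1&2\end{pmatrix}\succ0 .$$

The matrices $A_s$ and $A_0^{\mathsf T}$ are reduced, and none satisfies the condition of [5].

Since $A_0+A_0^{\mathsf T}\succeq0$, the equations (1.3) with $A_0$ are solvable for every maximal monotone operator in every Hilbert space. This fails for $A_0^{\mathsf T}$, because $(Z'A_0^{\mathsf T})_{11}=Z'_{12}\le0$ for every $Z'\in\mathcal Z$. Nevertheless $A_0^{\mathsf T}$ satisfies the criterion in Corollary 3.4(ii).

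For $s>0$, the vector $\xi=(1,s/2)$ has $\xi_i(A_s\xi)_i<0$ for both $i$, so $A_s$ is not weakly $\mathcal D$-stable. The stages then exist for every maximal monotone operator in finite dimensions, but fail to exist for some strongly monotone Lipschitz operator on $\ell_2$.

**Remark 3.7.** The necessity statements concern the full classes of mappings named in them, not subclasses such as metric projections. The dimension of the counterexample in Theorem 3.3 depends on $M$. We do not decide the boundary case $\nu(M)=1$ for nonexpansive mappings in finite dimensions, and Theorem 3.2(ii) is proved only for the form (1.5).
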